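\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{On Generalization Across Tasks in Infinite-Width Hypernetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em hypernetwork} turns the description of a task into the weights of a {\em primary network}. Its purpose is to carry what it learns on some tasks over to others. When both networks are infinitely wide, the model is described by a kernel, the {\em hyperkernel}. We determine the function space and the sample complexity of this kernel for ReLU networks. We first find its eigenvalues, and those of the corresponding GP kernel, up to constants at all frequencies. The function space is exactly that of an embedding network, so at fixed depth the limit gives hypernetworks no advantage in rates. With growing depth they become exponentially worse. For high-dimensional tasks, a hypernetwork of depth $L$ with a primary network of depth $H$ needs $\exp(\Theta(H/L^{2/3}))$ samples, up to polynomial factors, to learn one linear function shared by all tasks. An embedding network needs polynomially many. The cause is the dependence of the initial primary weights on the task. For Leaky ReLU primary networks, this dependence imposes a curse of dimensionality at every primary width. Starting all tasks from the same weights removes these obstructions.
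\end{abstract}

\section{Introduction}

This paper studies how wide hypernetworks generalize. The model is $h(x,z)=g(z;f(x))$. The {\em hypernetwork} $f$ reads a task $x$, such as an image, and outputs weights. The {\em primary network} $g$ applies these weights to a query $z$, such as a pixel location. The main alternative is an {\em embedding network}, in which one network with shared weights receives $z$ together with a learned encoding of $x$.

Two results frame the comparison. Galanti and Wolf~\cite{galanti} showed that hypernetworks can approximate smooth targets with much smaller primary networks than embedding methods. Littwin, Galanti, Wolf and Yang~\cite{littwin} showed that training stays nonlinear when only $f$ is infinitely wide. They then let both widths grow and derived two limiting kernels: a Gaussian process (NNGP) kernel, and a neural tangent kernel (NTK) that they named the {\em hyperkernel}. They proposed these kernels as the functional priors of the architecture.

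The kernels are given by recursions, which leave open what the priors favor. Which functions does a wide hypernetwork learn from few samples? Does it do better than an embedding network? What does it transfer to a task that it has not seen?

We answer these questions as follows:
\begin{enumerate}[leftmargin=*]
\item We give matching upper and lower bounds on every eigenvalue of both kernels, in all dimensions and for all depths $L,H\ge3$ (Thm.~\ref{thm:spectrum}). The hyperkernel has the same reproducing kernel Hilbert space (RKHS) as the NTK of an embedding network.
\item We derive sharp sample complexities (Thm.~\ref{thm:samples}). Detail in the task variable is learned with an exponent that stays bounded as the dimension of $z$ grows. Detail in $z$ pays for the full dimension of the tasks, even when the target does not depend on the task.
\item We show that transfer to new tasks decays exponentially with the depth of $g$, and we find the exact rate (Thms.~\ref{thm:transfer} and~\ref{thm:depth}). Up to logarithms, a hypernetwork of depth $L$ supports a primary network of depth $L^{2/3}$ and no more. Embedding networks have no such limit.
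\item We trace these effects to the initialization. They vanish when all tasks start from the same primary weights. The initialization also limits finite primary networks, however they are trained by gradient methods (Thm.~\ref{thm:finite}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Hypernetworks}
The architecture was named in~\cite{ha}. The closest works to ours are~\cite{littwin}, which supplies the kernels, and~\cite{galanti}, which compares approximation power. Neither gives a spectrum or a sample complexity. Banach spaces of functions for hypernetworks are constructed in~\cite{dummer}. Variance-preserving initialization is studied in~\cite{chang}. The idea of starting all tasks from common weights is not ours: it was proposed and tested in~\cite{beck}. We prove that it changes the function space and can lower the sample complexity exponentially.

\paragraph{Spectra and Depth of Neural Kernels}
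On a single sphere, the NTK~\cite{jacot} of a deep ReLU network has a Sobolev RKHS that does not depend on the depth~\cite{bietti,chenxu}. Convolutional kernels on products of spheres are analyzed in~\cite{geifman,cagnetta}. These results do not cover the hyperkernel, whose behavior depends on the ratio of two frequencies. We use the view of a compositional kernel as the generating function of a branching process~\cite{liang}.

Our depth results build on the fixed point analysis of signal propagation. It is known that dropout destroys criticality~\cite{schoenholz}, that ReLU correlations converge at a quadratic rate~\cite{hayou}, and that deep networks in the chaotic phase generalize poorly~\cite{xiao}. In a hypernetwork, a change of task acts as noise in every layer of $g$, and the depth of $f$ sets the level of that noise.

\section{Setup}

We write $u=(x,z)\in\mathbb{R}^{n_0}\times\mathbb{R}^{m_0}$ and normalize $\|x\|^2=n_0$, $\|z\|^2=m_0$. The two spheres have dimensions $p=n_0-1\ge1$ and $q=m_0-1\ge1$, and $d=p+q$. All kernels below are functions of $s=x^\top x'/n_0$ and $t=z^\top z'/m_0$. We take $L,H\ge3$, which avoids the parity gaps of bias-free networks of depth two.

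\medskip\noindent{\bf Neural networks\quad}
We use the NTK parameterization of~\cite{littwin}. A layer maps $a\in\mathbb{R}^n$ to $Wa/\sqrt n$, with standard normal initial weights and no biases, and hidden layers then apply $\sqrt2\,\phi$. Unless stated otherwise, $\phi$ is the ReLU. Its correlation map is
\begin{equation}
\kappa(r)=\tfrac1\pi\big(\sqrt{1-r^2}+(\pi-\arccos r)\,r\big),\qquad \kappa'(r)=1-\tfrac1\pi\arccos r .
\end{equation}
The NNGP kernel $S_L$ and the NTK $\Theta_L$ of a network of depth $L$ are given by
\begin{equation}
S_1(r)=r,\qquad S_{j+1}=\kappa\circ S_j,\qquad \Theta_L=\sum_{j=1}^{L}S_j\prod_{i=j}^{L-1}\kappa'(S_i).
\end{equation}

\noindent{\bf Hypernetworks\quad}
Let $f$ have depth $L$, parameters $w$ and initial parameters $w_0$, and let $g$ have depth $H$. To isolate the role of the initialization, we fix $\tau\in[0,1]$ and a standard normal vector $\bar v$, and generate the primary weights by
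\begin{equation}\label{eq:init}
v(x)=\sqrt{1-\tau}\,\bar v+\sqrt\tau\,f(x;w_0)+\big[f(x;w)-f(x;w_0)\big].
\end{equation}
The model of~\cite{littwin} is $\tau=1$. We call $\tau=0$ the {\em shared initialization}. For infinitely wide $f$, the initial weights of two tasks have correlation $\omega(s)=1-\tau+\tau S_L(s)$. Note that $\omega(s)\ge1/\pi$, since $L\ge3$.

Define $\Lambda_1(\omega,t)=\omega t$ and $\Lambda_{j+1}=\omega\,\kappa(\Lambda_j)$, and let
\begin{equation}\label{eq:thetag}
\Theta^g(\omega,t)=\partial_\omega\Lambda_H
=t\prod_{i=1}^{H-1}\omega\kappa'(\Lambda_i)+\sum_{j=2}^{H}\kappa(\Lambda_{j-1})\prod_{i=j}^{H-1}\omega\kappa'(\Lambda_i).
\end{equation}
The NNGP kernel and the hyperkernel~\cite[Thms.~2 and~3]{littwin} are
\begin{equation}
\Lambda^h_\tau(s,t)=\Lambda_H(\omega(s),t),\qquad \Theta^h_\tau(s,t)=\Theta_L(s)\,\Theta^g(\omega(s),t).
\end{equation}
Each backward factor in Eq.~\ref{eq:thetag} carries an $\omega$, because the two backward passes use $\omega$-correlated matrices. This factor is not displayed in the appendix of~\cite{littwin}. It is forced by Gaussian integration by parts, which gives $\E[\nabla_v g(z;v)\cdot\nabla_v g(z';v')]=\partial_\omega\E[g(z;v)g(z';v')]$ at every width.

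\medskip\noindent{\bf Embedding and concatenation networks\quad}
The embedding network has depth $H$, trainable shared weights, and first pre-activation $(Wz/\sqrt{m_0}+f(x))/\sqrt2$, where the trainable encoder $f$ has depth $L$. The concatenation network is the same model with a linear encoder. The standard NTK recursion gives their infinite-width kernels:
\begin{equation}\label{eq:emb}
\Theta^e=\Theta_H(r)+\tfrac12\big(\Theta_L(s)-S_L(s)\big)S_H'(r)\ \text{ with } r=\tfrac{S_L(s)+t}2,
\qquad \Theta^c=\Theta_H\big(\tfrac{s+t}2\big).
\end{equation}

\noindent{\bf Learning\quad}
As in~\cite{littwin}, infinitely wide models predict by kernel regression. Given inputs $U=(u_i)_{i\le N}$, labels $Y$ and a ridge $\rho$, the predictor is
\begin{equation}\label{eq:krr}
\hat y(u)=\sum_{i=1}^N\zeta_i\,\Theta(u,u_i),\qquad \zeta=\big(\Theta(U,U)+N\rho I\big)^{-1}Y .
\end{equation}
Except in Thm.~\ref{thm:transfer} and Remark~\ref{rem:any}, the $u_i$ are independent and uniform, and $Y_i$ is $y(u_i)$ plus independent standard normal noise. The {\em risk} is $\E\|\hat y-y\|^2_{L^2}$. We denote by $N_\epsilon(\Theta,\mathcal F)$ the least $N$ such that every $y\in\mathcal F$ is learned with risk at most $\epsilon$ for some $\rho>0$.

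\section{The Functional Prior of Hypernetworks}\label{sec:prior}

In this section the depths and dimensions are fixed. Constants, including those hidden in $\asymp$, may depend on $p,q,L,H,\tau$ and $\epsilon$. We write $\br{k}=1+k$.

\subsection{The Spectrum}

A kernel $\Theta(s,t)$ is diagonalized by products of spherical harmonics. Let $\lambda_{kl}(\Theta)$ be its eigenvalue on the harmonics of degree $k$ in $x$ and degree $l$ in $z$.

\begin{theorem}[Spectrum of hypernetwork kernels]\label{thm:spectrum}
Let $\tau\in(0,1]$. Uniformly over all $k,l\ge0$,
\begin{equation}\label{eq:spectrum}
\lambda_{kl}(\Theta^h_\tau)\;\asymp\;\lambda_{kl}(\Theta^e)\;\asymp\;\br{k+l}^{-(d+1)}+\br{k+l}^{-(p+1)}\br{l}^{-(q+1)},
\end{equation}
and $\lambda_{kl}(\Lambda^h_\tau)\asymp\br{k+l}^{-2}\lambda_{kl}(\Theta^h_\tau)$. For concatenation and for the shared initialization,
\begin{equation}
\lambda_{kl}(\Theta^c)\asymp\br{k+l}^{-(d+1)},\qquad \lambda_{kl}(\Theta^h_0)\asymp\br{k}^{-(p+1)}\br{l}^{-(q+1)} .
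\end{equation}
\end{theorem}

Let $W^r$ be the $L^2$ Sobolev space of order $r$ on the product of the two spheres, and let $\Delta_z$ be the Laplacian in $z$. The RKHS of a sum of kernels is the sum of their RKHSs, so the theorem identifies the prior.

\begin{corollary}
For all $L,H\ge3$ and $\tau\in(0,1]$, the hyperkernel and the embedding kernel have the same RKHS, with equivalent norms. This space is
\begin{equation}
W^{(d+1)/2}+(1-\Delta_z)^{-(q+1)/4}\,W^{(p+1)/2}.
\end{equation}
The RKHS of the NNGP kernel is obtained by raising both Sobolev orders by one.
\end{corollary}

Generating every weight of $g$ therefore gives the same function space as generating only the biases of its first layer. The space is asymmetric. A function of $x$ alone belongs to it when it has $(p+1)/2$ derivatives, just as if $z$ were absent. A function of $z$ alone needs $(p+q+1)/2$ derivatives. At $\tau=0$ the space jumps to a strictly larger tensor product space, in which $(q+1)/2$ derivatives suffice.

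\subsection{Sample Complexity}

Let $\mathcal P_{K,M}$ be the set of polynomials of degree at most $K$ in $x$ and at most $M$ in $z$, with $L^2$ norm at most one. Put $\gamma=d/(d+1)$.

\begin{theorem}[Sharp sample complexity]\label{thm:samples}
Fix a sufficiently small $\epsilon>0$, and let $\Theta$ be $\Theta^h_\tau$ with $\tau>0$, $\Theta^e$ or $\Theta^c$. For all $K,M\ge0$,
\begin{equation}
c\,\lambda_{KM}(\Theta)^{-\gamma}\le N_\epsilon(\Theta,\mathcal P_{K,M})\le C\,\lambda_{KM}(\Theta)^{-\gamma}\log(2+K+M).
\end{equation}
The upper bound also holds for $\Theta^h_0$.
\end{theorem}

Tab.~\ref{tab} shows the two extreme cases. For detail in $x$, the hyperkernel lowers the exponent $p+q$ of concatenation to less than $p+1$. For detail in $z$ it gains nothing. The class $\mathcal P_{0,M}$ has dimension of order $M^q$, yet learning it takes $M^{p+q}$ samples.

\begin{table}[ht]
\centering
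\begin{tabular}{lccc}
\toprule
 & $\mathcal P_{K,1}$ & $\mathcal P_{0,M}$ & $y=z_1$, large $n_0$\\
\midrule
Concatenation & $K^{p+q}$ & $M^{p+q}$ & polynomial\\
Embedding & $K^{(p+1)\gamma}$ & $M^{p+q}$ & polynomial\\
Hypernetwork, $\tau=1$ & $K^{(p+1)\gamma}$ & $M^{p+q}$ & $\exp(\Theta(H/L^{2/3}))$\\
Hypernetwork, $\tau=0$ & $\le K^{(p+1)\gamma}$ & $\le M^{(q+1)\gamma}$ & polynomial\\
\bottomrule
\end{tabular}
\caption{{\bf Sample complexity at infinite width.} The first two columns omit logarithms. The last omits factors polynomial in $L$, $H$ and $m_0$.}
\label{tab}
\end{table}

\section{Deep Primary Networks}\label{sec:depth}

The constants of Sec.~\ref{sec:prior} hide the dependence on depth, and this is where hypernetworks and embedding networks differ. In this section all constants are absolute. For $\omega\in[1/\pi,1]$, define the {\em transfer rate}
\begin{equation}\label{eq:chi}
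\chi(\omega)=\omega\Big(1-\frac\theta\pi\Big),\quad\text{where }\theta\in[0,\tfrac\pi2)\text{ solves }\tan\theta-\theta=\pi\Big(\frac1\omega-1\Big).
\end{equation}
We have $\chi(1)=1$, and $1/(2\pi)\le\chi(\omega)<1$ when $\omega<1$.

\subsection{Predictions on a New Task}

The first result makes no assumption on the distribution of the data, and it allows many queries per task. Let $s_{ij}$ and $t_{ij}$ be the normalized inner products of the training inputs.

\begin{theorem}[Limits of transfer]\label{thm:transfer}
Suppose that $|s_{ij}t_{ij}|\le1-\eta$ for all $i\ne j$, where $\eta\in(0,1]$. Let $\hat y$ be the hyperkernel predictor with any $\rho\ge0$, or the result of kernel gradient flow on the squared loss, started at zero and stopped at any time. Let $x$ be a task with $\bar\omega:=\max_i\omega(x^\top x_i/n_0)<1$, and put
\begin{equation}
A=\bar Y\,LHN\log(2N)/\eta,\qquad \bar Y^2=\tfrac1N\textstyle\sum_iY_i^2 .
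\end{equation}
Then, in the supremum norm, the function $z\mapsto\hat y(x,z)$ is
\begin{enumerate}[label=(\roman*)]
\item within $CA\,\chi(\bar\omega)^{H-1}/(1-\bar\omega)$ of a constant;
\item within $CA\,\bar\omega^{H+l-2}$ of a polynomial of degree less than $l$, for every $l\ge1$.
\end{enumerate}
\end{theorem}

For an image representation, (i) says that a deep primary network renders a new image as a flat one, although it can interpolate all the training images. Part (ii) says that at a fixed distance from the training t asks, the resolution grows only logarithmically with the size of the dataset.

\begin{remark}\label{rem:any}
No choice of primary activation avoids the exponential decay. Let $\phi$ be any Lipschitz function with $2\E\phi(\xi)^2=1$ for $\xi\sim\mathcal N(0,1)$, and suppose that it is not constant. If $|s_{ij}|\le1-\eta$ for $i\neq j$, then (ii) still holds.
\end{remark}

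\subsection{The Depth Law}

The rate in (i) is exact, and it is attained on a very simple target. Let $y(x,z)=z_1$, the same linear function for every task, and abbreviate $N(\Theta)=N_{1/4}(\Theta,\{y\})$.

\begin{theorem}[Exponential cost of primary depth]\label{thm:depth}
Let $\tau\in(0,1]$ and $\chi_0=\chi(\omega(0))$. For all sufficiently large $n_0$,
\begin{equation}\label{eq:law}
\frac{c\,\tau}{L^3H^2}\,\chi_0^{-H}\;\le\;N(\Theta^h_\tau)\;\le\;C(Lm_0)^2H^9\,\chi_0^{-H}.
\end{equation}
Moreover, $\log(1/\chi_0)\asymp(\tau/L^2)^{1/3}$, and $\log(1/\chi_0)\sim3\,(\tau/(2L^2))^{1/3}$ as $L\to\infty$. In contrast, $N(\Theta^e)$, $N(\Theta^c)$ and $N(\Theta^h_0)$ are at most $C(Lm_0)^2H^9$ for every $n_0$.
\end{theorem}

With $\tau=1$, the sample size is polynomial in $L$, $H$ and $m_0$ exactly when $H=O(L^{2/3}\log(Lm_0))$. This gives a reason for the common design in which $f$ is deep and $g$ is shallow. At any $L$, choosing $\tau$ of order $H^{-3}$ makes the exponential factor bounded.

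The experiments in~\cite{littwin} found that deeper primary networks have worse test performance, and related this to non-convexity. Thm.~\ref{thm:depth} exhibits a second mechanism, which is present when training is convex. For their depth $L=4$ we get $\chi_0\approx0.36$, so asymptotically each additional primary layer multiplies the sample size by about $2.8$.

\section{Finite Primary Networks}\label{sec:finite}

We now keep $g$ finite and let only $f$ be infinitely wide. Then $f_0=f(\cdot;w_0)$ has independent Gaussian process coordinates with kernel $S_L$. A gradient step on the sample $u_i$ changes $v(\cdot)$ by $\Theta_L(\cdot,x_i)$ times a vector. Hence, for gradient descent and SGD, with any loss, step sizes and momentum:
\begin{quote}
$(\ast)$ the change in $v(\cdot)$ is determined by the sample, $\bar v$, $f_0(x_1),\dots,f_0(x_N)$ and independent randomness.
\end{quote}

\begin{theorem}[A curse at every primary width]\label{thm:finite}
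Let $g$ use the Leaky ReLU with slope $\alpha\in(0,1]$, and let its widths be arbitrary. For every target and every training procedure satisfying $(\ast)$, the risk is at least
\begin{equation}
(2\alpha^2)^{H-1}\big(c\,\tau N^{-3/p}\big)^H,
\end{equation}
where $c>0$ depends only on $p$ and $L$.
\end{theorem}

For ordinary networks in the kernel regime, a related cost of random initialization appears in~\cite{chenlilin}. Thm.~\ref{thm:finite} shows that the non-convex dynamics cannot remove the curse.

With the shared initialization, a finite primary network can have an advantage that all the kernels lack. The following example adapts known single-neuron arguments~\cite{goel,daniely,yehudai}.

\begin{proposition}\label{prop:neuron}
Let $n_0=m_0$, let $\phi$ be the Leaky ReLU with slope $1/2$, and let $y(x,z)=\phi(x^\top z/\sqrt{m_0})$.
\begin{enumerate}[label=(\alph*)]
\item With $\tau=0$ and $g(z;v)=\phi(v^\top z/\sqrt{m_0})$, online SGD reaches risk $\epsilon\le1$, averaged over its iterates, with $C_Lm_0^2/\epsilon^2$ samples.
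\item For every even $l\ge2$ there are $\epsilon_l,c_l>0$ such that the following holds for large $m_0$. To reach risk $\epsilon_l$, ridge regression with any kernel $\Theta(s,t)$ needs $c_lm_0^{2l}$ samples, and an embedding network with one hidden layer and any encoder needs $c_lm_0^l$ hidden units.
\end{enumerate}
\end{proposition}

\section{Conclusions}

We determined the functional prior of dually infinite ReLU hypernetworks. At fixed depth it has the function space of an embedding network. As the primary network gets deeper, transfer between tasks decays at the exact rate $\chi$, which ties the two depths together through $H\lesssim L^{2/3}$. A shared initialization enlarges the function space and removes the decay.

The results have limits. Thms.~\ref{thm:spectrum}--\ref{thm:depth} concern the limiting kernels, and we do not quantify how wide a network must be to follow them. Feature learning may escape these bounds. Thm.~\ref{thm:finite} covers all primary widths, but requires an infinitely wide $f$ and a positive slope. Prop.~\ref{prop:neuron} treats one neuron, and extending it to general finite primary networks remains open. We report no experiments.

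\section*{Broader Impact}
This is a mathematical study. It may inform the choice of depth and initialization in hypernetworks, and we foresee no direct societal risk.

\appendix
\section{Proofs of the Main Results}

\noindent{\bf Terminology and Notations\quad}
We have $\kappa'(r)=\frac12+\frac1\pi\arcsin r$ and $\kappa(r)=\frac1\pi+\frac r2+\frac{r^2}{2\pi}+\cdots$. Both series have nonnegative coefficients that sum to one. Hence all our kernels are absolutely convergent series $\sum c_{ab}s^at^b$ with $c_{ab}\ge0$. (For $\Theta^e$, note that $S_L$ is one of the terms of $\Theta_L$.) The {\em mass} of a set of monomials is the sum of their coefficients. We write $F\succeq G$ if $F-G$ has nonnegative coefficients. Such a series is a positive semidefinite kernel. A series $\sum F_ar^a\succeq0$ has a {\em half tail} if $F(1)<\infty$ and $\sum_{a\ge\alpha}F_a\le C\alpha^{-1/2}$ for all $\alpha\ge1$. The coefficients of $\kappa'$ of odd order $a$ are $\asymp a^{-3/2}$, so
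\begin{equation}\label{eq:mass}
\text{the degrees in $[\alpha,3\alpha]$ have mass at least $c\alpha^{-1/2}$ in $\kappa'$, for all $\alpha\ge1$.}
\end{equation}

\subsection{Useful Lemmas}

Let $\mu_p(a,k)$ be the eigenvalue of $s^a$ on harmonics of degree $k$ on the $p$-sphere, so that
\begin{equation}\label{eq:lam}
\lambda_{kl}=\sum_{a,b}c_{ab}\,\mu_p(a,k)\,\mu_q(b,l).
\end{equation}

\begin{lemma}\label{lem:mono}
We have $0\le\mu_p(a,k)\le C\br a^{-p/2}e^{-ck^2/\br a}$. If $a\ge k^2$ and $a-k$ is even, then $\mu_p(a,k)\ge c\br a^{-p/2}$.
\end{lemma}

\begin{proof}
The eigenvalue is zero unless $a-k$ is even and nonnegative. In that case, the classical formula (see~\cite{azevedo}) reads
\begin{equation}
\mu_p(a,k)=\frac{\Gamma(\frac{p+1}2)\,\Gamma(\frac{a+k}2+1)}{\Gamma(\frac{a+k+p+1}2)}\cdot2^{-a}\binom a{(a-k)/2}.
\end{equation}
The first factor is $\asymp\br a^{-(p-1)/2}$. The second is the probability that a simple random walk is at $k$ after $a$ steps, and Stirling's formula gives both bounds.
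\end{proof}

\begin{lemma}\label{lem:tail}
The series $\Theta_j$, $\Theta_j-S_j$ and $S_j'$ have half tails. If $\tau>0$, then $\omega(s)=\E s^X$ for an integer random variable $X\ge0$ with $0<\E X\le1$ and $\mathbb P(X>\alpha)\le C\alpha^{-3/2}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $S_i(r)\ge r$ and $1-\kappa'(r)\le\frac12\sqrt{1-r}$. Each of the three series is a finite sum of products of functions $S_i$ and $\kappa'(S_i)$, so it satisfies $F(1)-F(r)\le C\sqrt{1-r}$. At $r=1-1/\alpha$, the left side is at least $(1-1/e)\sum_{a\ge\alpha}F_a$. Finally, $\E X=\tau S_L'(1)=\tau$, and the half tail of $S_L'$ gives $\E[X;X>\alpha]\le C\alpha^{-1/2}$.
\end{proof}

\subsection{Main Technical Lemma}

Call a series $G(\omega,t)\succeq0$ {\em balanced} if $G(1,\cdot)$ has a half tail and $G$ converges at $(1+\delta,\frac12)$ and at $(\frac12,1+\delta)$ for some $\delta>0$. For $\alpha,\beta\in\{1,2,4,\dots\}$, let $\mathcal M(\alpha,\beta)$ be the mass of the monomials $s^at^b$ with $\alpha\le\br a<2\alpha$ and $\beta\le\br b<2\beta$.

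\begin{lemma}\label{lem:main}
Let $G$ be balanced, let $F$ have a half tail, and let $\omega(s)=\E s^X$ with $X$ as in Lem.~\ref{lem:tail}. For the series $F(s)G(\omega(s),t)$ there is $R\ge2$ such that
\begin{equation}
\mathcal M(\alpha,\beta)\le C\cdot\begin{cases}\beta^{-1/2}&\text{always},\\ e^{-c\beta}&\text{if }\alpha\le\beta/R,\\ (\alpha\beta)^{-1/2}&\text{if }\alpha\ge R\beta.\end{cases}
\end{equation}
If $F=1$ and $\omega(s)=s$, the last bound improves to $Ce^{-c\alpha}$.
\end{lemma}

\begin{proof}
Setting $s=1$ sums over all $a$ and gives the first bound.

By H\"older's inequality, $G$ converges at $(2^{-\vartheta},(1+\delta)^\vartheta)$ for all $\vartheta\in[0,1]$. Since $\omega(\frac12)<1$, the series $F(s)G(\omega(s),t)$ converges at $(\frac12,t_1)$ for some $t_1>1$. Thus $\mathcal M(\alpha,\beta)\le C2^{2\alpha}t_1^{-\beta}$, which gives the second bound when $R$ is large.

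Let $\alpha\ge R\beta$, and consider the monomials $\omega^nt^b$ of $G$ with $\beta\le\br b<2\beta$. Those with $n\ge\alpha/8$ have mass at most $C2^{2\beta}(1+\delta)^{-\alpha/8}\le Ce^{-c\alpha}$, again for large $R$. If $F=1$ and $\omega(s)=s$, no others contribute.

The monomials with $n<\alpha/8$ have mass at most $C\beta^{-1/2}$. For each of them, $F(s)\omega(s)^n/F(1)$ is the generating function of $X_0+X_1+\dots+X_n$. Here the summands are independent, $X_0$ has generating function $F/F(1)$, and the others are copies of $X$. To contribute to $\mathcal M(\alpha,\beta)$, the sum must be at least $\alpha/2$. We have $\mathbb P(X_0\ge\alpha/4)\le C\alpha^{-1/2}$. Truncation at $\alpha$ and Chebyshev's inequality give
\begin{equation}
\mathbb P\Big(\sum_{i=1}^nX_i\ge\frac\alpha4\Big)\le n\,\mathbb P(X>\alpha)+\frac{64n}{\alpha^2}\,\E[X^2;X\le\alpha]\le Cn\alpha^{-3/2}\le C\alpha^{-1/2}.
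\end{equation}
This proves the third bound.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:spectrum}}

\paragraph{Upper bounds}
The series $\Theta^g$ is balanced. Indeed, $\Theta^g(1,\cdot)=\Theta_H$ has a half tail. All the $\Lambda_i$ are below one at $(\frac12,\frac32)$ and at $(1,\frac12)$, and by continuity also at $(1+\delta,\frac12)$. The series $\Theta_H(\frac{\omega+t}2)$ and $S_H'(\frac{\omega+t}2)$ are balanced too. They converge at $(\frac32,\frac12)$ and $(\frac12,\frac32)$, and substituting $\frac{1+t}2$ only moves mass to lower degrees. So Lem.~\ref{lem:main} applies to $\Theta^h_\tau$, to both terms of $\Theta^e$, and to $\Theta^c$.

By Eq.~\ref{eq:lam} and Lem.~\ref{lem:mono},
\begin{equation}\label{eq:sum}
\lambda_{kl}\le C\sum_{\alpha,\beta}\mathcal M(\alpha,\beta)\,\alpha^{-p/2}\beta^{-q/2}e^{-ck^2/\alpha-cl^2/\beta}.
\end{equation}
We use the dyadic estimate $\sum_\alpha\alpha^{-\nu/2}e^{-ck^2/\alpha}\le C\br k^{-\nu}$, valid for $\nu>0$.

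Consider first $\alpha<R\beta$. The first two bounds of Lem.~\ref{lem:main} give $\sum_{\alpha<R\beta}\mathcal M(\alpha,\beta)\alpha^{-p/2}\le C\beta^{-(p+1)/2}$, and the exponential is at most $e^{-c'(k+l)^2/\beta}$. This range contributes at most $C\br{k+l}^{-(d+1)}$.

For $\alpha\ge R\beta$, the exponential is at most $e^{-c'(k+l)^2/\alpha-c'l^2/\beta}$. By the third bound, this range contributes at most $C\br{k+l}^{-(p+1)}\br l^{-(q+1)}$. For $\Theta^c$, the improved bound makes the contribution at most $C\br{k+l}^{-(d+1)}$.

\paragraph{Lower bounds}
We have $\kappa'(S_i)\succeq\frac12$ and $\kappa'(\kappa(r))\succeq c(1+r+r^2)$. Since $L\ge3$,
\begin{equation}\label{eq:minor}
\Theta_L(s)\succeq sS_L'(s)\succeq c\,s(1+s)\,\kappa'(s).
\end{equation}
Next, $\omega(s)\succeq\omega(0)>0$ gives $\Lambda_2\succeq ct$, and so $\kappa'(\Lambda_2)\succeq c(1+t)$. Keeping only the first term of Eq.~\ref{eq:thetag}, and using $\Theta^e\succeq\frac12\Theta_L(s)S_H'(r)$, we get
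\begin{equation}
\Theta^h_\tau\succeq c\,st\,B\,\kappa'(s)\,\kappa'(Q_h),\qquad
\Theta^e\succeq c\,s\,B\,\kappa'(s)\,\kappa'(Q_e),\qquad
\Theta^c\succeq c\,s\,B\,\kappa'(Q_c).
\end{equation}
Here $B=(1+s)(1+t)$, $Q_h=\omega(s)t$, $Q_e=\frac{S_L(s)+t}2$ and $Q_c=\frac{s+t}2$.

Each $Q$ is the generating function of a random pair of integers with finite positive means. By the weak law of large numbers, for a large constant $R'$ and all $n\in[R'\beta,3R'\beta]$, the series $Q^n$ has mass at least $\frac12$ on the degrees in $[\beta,C\beta]^2$. By Eq.~\ref{eq:mass}, $\kappa'(Q)$ has mass at least $c\beta^{-1/2}$ there, for every $\beta\ge1$. The factor $B$ copies each monomial into all four parity classes and shifts its degrees by at most one. We may therefore use the lower bound of Lem.~\ref{lem:mono}.

Take $\beta=\br{k+l}^2$, and keep only the constant term of the factor $\kappa'(s)$. This gives $\lambda_{kl}\ge c\br{k+l}^{-(d+1)}$ for all three kernels.

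For $\Theta^h_\tau$ and $\Theta^e$, take instead $\beta=\br l^2$, and keep the degrees in $[\alpha,3\alpha]$ of $\kappa'(s)$, with $\alpha=\br{k+l}^2$. This yields mass $c(\alpha\beta)^{-1/2}$ on $[\alpha,C\alpha]\times[\beta,C\beta]$ in the required parity class. Hence $\lambda_{kl}\ge c\br{k+l}^{-(p+1)}\br l^{-(q+1)}$.

\paragraph{The NNGP kernel}
By Eq.~\ref{eq:thetag}, $s\,\partial_s\Lambda^h_\tau=\tau\,sS_L'(s)\,\Theta^g(\omega(s),t)$. Both arguments above apply to this series, by Lem.~\ref{lem:tail} and Eq.~\ref{eq:minor}. For $a\ge1$, the coefficients of $\Lambda^h_\tau$ are its coefficients divided by $a$. This replaces $p$ by $p+2$ in Eq.~\ref{eq:sum}. In the lower bounds, all the monomials used have $a\le C\br{k+l}^2$. So both bounds are multiplied by $\br{k+l}^{-2}$. The remaining part, $\Lambda_H(\omega(0),t)$, converges at $t=1/\omega(0)>1$. It affects only $k=0$, and by at most $Ce^{-cl}$.

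\paragraph{The shared initialization}
Here $\Theta^h_0=\Theta_L(s)\Theta_H(t)$. The half tail, Eqs.~\ref{eq:mass} and~\ref{eq:minor}, and Lem.~\ref{lem:mono} show that $\Theta_L$ has eigenvalues $\asymp\br k^{-(p+1)}$, in agreement with~\cite{bietti}. The same argument applies to $\Theta_H$. \qed

\medskip
Dividing the coefficients of $sS_L'(s)$ by $a$ also shows that $S_L$ has eigenvalues at least $c\br k^{-(p+3)}$. We use this in Sec.~\ref{app:finite}.

\subsection{Proof of Thm.~\ref{thm:samples}}

Let $\mathcal H$ be the RKHS of $\Theta$ and let $\varphi_u=\Theta(u,\cdot)$. Put $T=\E\,\varphi_u\otimes\varphi_u$, let $\hat T$ be its empirical version, and write $T_\rho=T+\rho$ and $\hat T_\rho=\hat T+\rho$. The operator $T$ has the nonzero eigenvalues of the kernel, and $\tr T=\Theta(1,1)=:b_0$. Let $\mathcal D(\rho)=\tr TT_\rho^{-1}$. By rotation invariance, $\langle\varphi_u,T_\rho^{-1}\varphi_u\rangle=\mathcal D(\rho)$ for every $u$. For $y\in\mathcal H$, the risk is
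\begin{equation}\label{eq:risk}
\E\|\rho\,T^{1/2}\hat T_\rho^{-1}y\|_{\mathcal H}^2+V(\rho),\qquad V(\rho)=\tfrac1N\,\E\tr\big(T\hat T\hat T_\rho^{-2}\big).
\end{equation}

\begin{lemma}\label{lem:upper}
Let $\epsilon\in(0,1)$, $\lambda_*\le\|T\|$ and $\|y\|^2_{\mathcal H}\le1/\lambda_*$, and put $\rho=\epsilon\lambda_*/8$. The risk is at most $\epsilon$ once $N\ge C_\epsilon\mathcal D(\rho)\log(b_0/\rho)$, where $C_\epsilon$ depends only on $\epsilon$.
\end{lemma}

\begin{proof}
We use the following consequence of the operator Bernstein inequality~\cite[Prop.~8]{rudi}. If $\rho\le\|T\|$ and $N\ge C\sup_u\langle\varphi_u,T_\rho^{-1}\varphi_u\rangle\log\frac{4b_0}{\rho\delta}$, then $\hat T_\rho\ge\frac12T_\rho$ with probability at least $1-\delta$. On this event, the two quantities averaged in Eq.~\ref{eq:risk} are at most $2\rho/\lambda_*$ and $2\mathcal D(\rho)/N$. They are always at most $b_0/\lambda_*$ and $b_0/\rho$. Take $\delta=\epsilon\rho/(8b_0)$.
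\end{proof}

\paragraph{Effective dimension}
The multiplicity of $\lambda_{kl}$ is $\asymp\br k^{p-1}\br l^{q-1}$. For $\rho\le1$, the sequence $\br{k+l}^{-(d+1)}$ therefore has $\mathcal D(\rho)\asymp\rho^{-\gamma}$. For the sequence $\br k^{-(p+1)}\br l^{-(q+1)}$, the inequality $\frac\lambda{\lambda+\rho}\le(\lambda/\rho)^\gamma$ gives $\mathcal D(\rho)\le C\rho^{-\gamma}$. The two sums converge because $\gamma$ exceeds both $\frac p{p+1}$ and $\frac q{q+1}$. By Thm.~\ref{thm:spectrum}, $\mathcal D(\rho)\le C\rho^{-\gamma}$ for all four kernels, and $\mathcal D(\rho)\ge c\rho^{-\gamma}$ for all except possibly $\Theta^h_0$.

The upper bound now follows from Lem.~\ref{lem:upper} with $\lambda_*=\min_{k\le K,\,l\le M}\lambda_{kl}\asymp\lambda_{KM}$.

\paragraph{Lower bound}
Let $(e_j,\lambda_j)$ be an orthonormal eigensystem of $T$ in $\mathcal H$. Define $\ell_j(\rho)=\E\langle e_j,\hat T\hat T_\rho^{-1}e_j\rangle$, which is the learnability of~\cite{simon}. Jensen's inequality gives $0\le\ell_j\le\lambda_j/(\lambda_j+\rho)$. Cauchy--Schwarz gives $\ell_j^2\le\lambda_j\E\langle e_j,\hat T\hat T_\rho^{-2}e_j\rangle$, and so
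\begin{equation}\label{eq:V}
V(\rho)\ge\tfrac1N\textstyle\sum_j\ell_j(\rho)^2 .
\end{equation}
We also need a lower bound on $\sum_j\ell_j$. Let $T'=\sum_{i\ge2}\varphi_{u_i}\otimes\varphi_{u_i}+N\rho$ and $\xi=\langle\varphi_{u_1},T'^{-1}\varphi_{u_1}\rangle$. The Sherman--Morrison formula gives $\sum_j\ell_j=N\,\E\frac\xi{1+\xi}$. With $\psi=T_\rho^{-1}\varphi_{u_1}$, Cauchy--Schwarz gives $\xi\ge\mathcal D^2/\langle\psi,T'\psi\rangle$, and $\E\langle\psi,T'\psi\rangle\le N\mathcal D$. By convexity,
\begin{equation}\label{eq:suml}
\textstyle\sum_j\ell_j(\rho)\ge N\mathcal D(\rho)/(N+\mathcal D(\rho)).
\end{equation}

Let $y$ be an eigenfunction with eigenvalue $\lambda_{KM}$ and unit $L^2$ norm, and suppose that its risk is at most $\epsilon\le\frac14$. Then $\frac12\le\E\langle\hat y,y\rangle_{L^2}\le\lambda_{KM}/(\lambda_{KM}+\rho)$, so $\rho\le\lambda_{KM}$.

Assume that $N\le\lambda_{KM}^{-\gamma}$, and put $\rho'=N^{-1/\gamma}\ge\rho$. Eq.~\ref{eq:suml} gives $\sum_j\ell_j(\rho')\ge c_1N$. The indices with $\lambda_j<\delta\rho'$ contribute at most $2\delta\mathcal D(\delta\rho')\le C\delta^{1-\gamma}N$ to this sum, which is at most $c_1N/2$ for a small constant $\delta$. There are at most $2\mathcal D(\delta\rho')\le C'N$ other indices. By Cauchy--Schwarz and Eq.~\ref{eq:V}, $V(\rho')\ge c_2>0$. Since $V$ is nonincreasing, the risk is at least $c_2$. This is a contradiction when $\epsilon<c_2$. \qed

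\subsection{Proofs of the Results in Sec.~\ref{sec:depth}}

Constants in this subsection are absolute.

\begin{lemma}\label{lem:depth}
Let $\omega\in[1/\pi,1]$ and $\chi=\chi(\omega)$.
\begin{enumerate}[label=(\alph*)]
\item If $\omega<1$, then $\Theta^g(\omega,1)-\Theta^g(\omega,0)\le CH\chi^{H-1}/(1-\omega)$.
\item $\prod_{i=1}^{H-1}\omega\kappa'(\Lambda_i(\omega,0))\ge cH^{-7}\chi^{H-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi=\omega\kappa$, with iterates $\psi^j$. Eq.~\ref{eq:chi} says that $r_*=\cos\theta$ is a fixed point of $\psi$ and that $\psi'(r_*)=\chi$. Both $\psi$ and $\psi'$ are increasing and convex on $[0,1]$.

(a) Let $J(\omega)=\Lambda_H(\omega,1)-\Lambda_H(\omega,0)=\psi^H(1)-\psi^{H-1}(0)$. We must bound $J'(\omega)$. Since $\psi'\le\chi$ on $[0,r_*]$, we have $r_*-\psi^{H-1}(0)\le\chi^{H-1}$.

Put $\vartheta=\theta/\pi\le\frac12$ and $x_j=(\psi^j(1)-r_*)/(1-r_*)\in[0,1]$. On $[r_*,1]$, the function $\psi'$ lies below its chord, which runs from $\chi$ to $\omega$. Integrating,
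\begin{equation}
x_{j+1}\le\chi x_j+\tfrac{\omega\vartheta}2x_j^2 .
\end{equation}
This gives $x_{j+1}\le(1-\frac\vartheta2)x_j$, and hence $\sum_jx_j\le2/\vartheta$. It also gives $x_{j+1}\le\chi x_j(1+\vartheta x_j)$, and hence $x_H\le e^2\chi^H$. So $J(\omega)\le9\chi^{H-1}$.

Now $J=\sum_nJ_n\omega^n$ with $J_n\ge0$ and $J(1)\le1$. Jensen's inequality for the weights $J_n\omega^n/J(\omega)$ yields
\begin{equation}
\omega J'(\omega)\log(1/\omega)\le J(\omega)\log\big(1/J(\omega)\big).
\end{equation}
The right side is at most $CH\chi^{H-1}$, because $J(\omega)\le\min(1,9\chi^{H-1})$ and $\chi\ge1/(2\pi)$. Finally, $\omega\log(1/\omega)\ge(1-\omega)/\pi$.

(b) Put $y_i=r_*-\Lambda_i(\omega,0)=r_*-\psi^{i-1}(0)\in(0,1]$. For $0\le r\le r_*$ we have $1-\psi'(r)\ge\frac1\pi\arccos r\ge\frac1\pi\sqrt{2(r_*-r)}$. Integrating over $[r_*-y_i,r_*]$ gives $y_{i+1}\le y_i(1-0.3\sqrt{y_i})$. Hence $y_{i+1}^{-1/2}\ge y_i^{-1/2}+0.15$, and $\sqrt{y_i}\le7/i$.

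By convexity, $\kappa'(r_*)-\kappa'(r_*-y_i)\le1-\kappa'(1-y_i)\le\frac12\sqrt{y_i}$. Since $\frac12\le\kappa'\le1$ on $[0,1]$, the $i$'th factor of the product is at least $\chi\max(\frac12,1-\frac7i)$. Multiplying these bounds proves (b).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:transfer}]
We first bound the Gram matrix from below, using high Hadamard powers as in~\cite{oymak}. The first terms of $\Theta_L$ and of $\Theta^g$ give $\Theta^h_\tau\succeq\kappa'(s)\,\kappa'(\omega(s)t)\,Q(s,t)$, where $Q\succeq0$ and $Q(1,1)=1$. In both factors $\kappa'$, keep only the powers of order at least $a_0=\lceil\log(2N)/\eta\rceil$, and call the resulting kernel $\Theta_0$.

By Eq.~\ref{eq:mass}, $\Theta_0(1,1)\ge c/a_0$. Also $|\Theta_0(s,t)|\le|st|^{a_0}\Theta_0(1,1)$, so each off-diagonal entry of $\Theta_0(U,U)$ is at most $1/(2N)$ times the diagonal. By Gershgorin's theorem and $\Theta^h_\tau\succeq\Theta_0$, the smallest eigenvalue of $\Theta^h_\tau(U,U)$ satisfies $\lambda_{\min}\ge c\eta/\log(2N)$.

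Both ridge regression and gradient flow give coefficients with $\|\zeta\|_2\le\|Y\|_2/\lambda_{\min}$. Thus $\|\zeta\|_1\le CN\bar Y\log(2N)/\eta$.

Let $\Theta^g_{\ge l}$ be the part of $\Theta^g$ of degree at least $l$ in $t$. Removing it from each term of $\hat y(x,\cdot)$ leaves a polynomial in $z$ of degree less than $l$. Since $|\Theta_L|\le L$ and all coefficients are nonnegative, the change is at most
\begin{equation}\label{eq:rem}
L\,\|\zeta\|_1\,\Theta^g_{\ge l}(\bar\omega,1).
\end{equation}
For $l=1$, Lem.~\ref{lem:depth}(a) gives (i).

For (ii), induction on $j$ shows that each monomial $\omega^nt^b$ of $\Lambda_j$ with $b\ge1$ has $n\ge b+j-1$. Indeed, a monomial of $\Lambda_{j+1}$ is $\omega$ times a product of monomials of $\Lambda_j$, and at least one of these contains $t$. So the monomials of $\Theta^g=\partial_\omega\Lambda_H$ with $b\ge l$ have $n\ge l+H-2$. Therefore $\Theta^g_{\ge l}(\bar\omega,1)\le\bar\omega^{H+l-2}\Theta^g(1,1)$, and $\Theta^g(1,1)=H$.
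\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:any}]
The correlation map of $\phi$ has nonnegative coefficients that sum to one, and a finite positive derivative at one. With this map in the recursion for $\Lambda_j$, the last induction is unchanged. In the bound on the Gram matrix, truncate only the factor $\kappa'(s)$ and keep all of $\Theta^g$. This gives $\lambda_{\min}\ge c\,a_0^{-1/2}\Theta^g(1,1)$, and the factor $\Theta^g(1,1)$ cancels in Eq.~\ref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:depth}]
Write $\omega_0=\omega(0)$.

{\em The rate.} As $y\to0$, $1-\kappa(1-y)=y-\frac{2\sqrt2}{3\pi}y^{3/2}(1+o(1))$. So the increments of $(1-S_j(0))^{-1/2}$ tend to $\frac{\sqrt2}{3\pi}$, and $1-S_L(0)\sim9\pi^2/(2L^2)$, as in~\cite{hayou}. In particular, $1-\omega_0\asymp\tau/L^2$. Since $\tan\theta-\theta\sim\theta^3/3$, Eq.~\ref{eq:chi} gives $\log(1/\chi(\omega))\sim(3(1-\omega)/\pi^2)^{1/3}$ as $\omega\to1$. By continuity, $\log(1/\chi(\omega))\asymp(1-\omega)^{1/3}$ on $[1/\pi,1)$. Both claims about $\chi_0$ follow.

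{\em Upper bounds.} The target has unit $L^2$ norm and eigenvalue $\lambda_{01}$. By Eq.~\ref{eq:lam}, $\lambda_{01}\ge c_{01}/m_0$, where $c_{01}$ is the coefficient of $s^0t^1$. We have $\Theta_L(0)\ge1/\pi$. The first term of Eq.~\ref{eq:thetag} and Lem.~\ref{lem:depth}(b) then give $c_{01}\ge cH^{-7}\chi_0^H$ for $\Theta^h_\tau$. This includes $\tau=0$, where $\chi_0=1$. For $\Theta^e$ and $\Theta^c$ we have $c_{01}\ge\frac12S_H'(0)\ge cH^{-7}$, by the same lemma with $\omega=1$. Now apply Lem.~\ref{lem:upper} with $\lambda_*=\lambda_{01}$, $b_0\le LH$ and $\mathcal D(\rho)\le b_0/\rho$. Its logarithmic factor is at most $CH\log(Lm_0)$.

{\em Lower bound.} Let $N\le c\tau L^{-3}H^{-2}\chi_0^{-H}$ with $c\le1$. There are finitely many such $N$, and $\log(2N)\le CH$. Draw the sample and a test task $x$. As $n_0\to\infty$, all normalized inner products between different tasks tend to zero in probability, and so $\bar\omega\to\omega_0$. Also $\E\bar Y^2=2$. For large $n_0$, the following therefore hold with probability at least $0.9$:
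\begin{equation}
|s_{ij}|\le\tfrac12\ \ (i\ne j),\qquad \bar Y\le5,\qquad \frac{\chi(\bar\omega)^{H-1}}{1-\bar\omega}\le\frac{2\chi_0^{H-1}}{1-\omega_0}.
\end{equation}
By Thm.~\ref{thm:transfer}(i), for every ridge, $\hat y(x,\cdot)$ is then within $CL^3H^2\tau^{-1}N\chi_0^H$ of a constant. This is at most $\frac14$ when $c$ is small. Since $z_1$ has unit norm and is orthogonal to constants, $\|\hat y(x,\cdot)-z_1\|_{L^2}\ge\frac34$. The risk is at least $0.9\cdot\frac9{16}>\frac14$.
\end{proof}

\subsection{Proofs of the Results in Sec.~\ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Thm.~\ref{thm:finite}]
Condition on the test input $(x,z)$ and on everything listed in $(\ast)$. By Eq.~\ref{eq:init}, the trained weights $v(x)$ equal a fixed vector plus independent $\mathcal N(0,\tau\sigma^2(x))$ coordinates. Here $\sigma^2(x)$ is the variance of a coordinate of $f_0(x)$ given its values at $x_1,\dots,x_N$.

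Let $a^j\in\mathbb{R}^{m_j}$ be the activations of layer $j$ of $g$, with $a^0=z$. Given the earlier layers, each pre-activation of layer $j$ has variance $\tau\sigma^2(x)\|a^{j-1}\|^2/m_{j-1}$. Since $\phi(b)^2\ge\alpha^2b^2$,
\begin{equation}
\E\|a^j\|^2/m_j\ge2\alpha^2\tau\sigma^2(x)\,\E\|a^{j-1}\|^2/m_{j-1}.
\end{equation}
The expected squared error is at least the variance contributed by the last layer. It is therefore at least $(2\alpha^2)^{H-1}(\tau\sigma^2(x))^H$.

Let $T$ be the covariance operator of $S_L$ on its RKHS, and let $\Pi$ project onto the span of the $S_L(x_i,\cdot)$. Then $\E_x\sigma^2(x)=\tr T(I-\Pi)$, which is at least the sum of the eigenvalues of $T$ beyond the $N$ largest. There are at least $2N$ harmonics of degree at most $CN^{1/p}$, and each has eigenvalue at least $cN^{-(p+3)/p}$. So $\E_x\sigma^2(x)\ge cN^{-3/p}$. Jensen's inequality completes the proof.
\end{proof}

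\begin{proof}[Proof of Prop.~\ref{prop:neuron}]
(a) We work in the RKHS of $\Theta_L\cdot I$, and let $v^*(x)=x$. The constant and linear coefficients of $\Theta_L$ are positive, so the initial weights $v_0\equiv\bar v$ satisfy $\E\|v_0-v^*\|^2\le C_Lm_0^2$.

The gradient of $\frac12(g-Y)^2$ has squared norm at most $L(g-Y)^2$. Its inner product with $v-v^*$ is $(g-Y)\dot\phi(b)(b-b^*)$, where $b$ and $b^*$ are the two pre-activations. Since $\frac12\le\dot\phi\le1$, the mean of this inner product over the label noise is at least $\frac12(g-y)^2$. With step size $\mu$, and with $\mathcal R_i$ the risk of the $i$'th iterate,
\begin{equation}
\E\|v_{i+1}-v^*\|^2\le\E\|v_i-v^*\|^2-\mu\mathcal R_i+\mu^2L(\mathcal R_i+1).
\end{equation}
Take $\mu=\epsilon/(4L)$ and sum over $i$.

(b) Let $D_l\asymp m_0^l$ be the dimension of the harmonics of degree $l$, with orthonormal basis $(P_i)$. The part of $y$ of degree $l$ in $z$ is a multiple of $\sum_iP_i(x)P_i(z)$. As $m_0\to\infty$, its squared norm $E_l$ tends to the squared $l$'th Hermite coefficient of $\phi$, which is positive for even $l$.

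For ridge regression, the map $y\mapsto\E\hat y$ is linear and commutes with rotations of $x$ and of $z$. By Schur's lemma it acts on bidegree $(l,l)$ as a scalar $\ell$. Since $\tr\hat T\hat T_\rho^{-1}\le N$, we have $\ell D_l^2\le N$. The risk is thus at least $E_l(1-N/D_l^2)_+^2$.

In an embedding network with $m$ hidden units, each unit depends on $z$ through one direction that is the same for all tasks. Its part of degree $l$ in $z$ is a multiple of one zonal harmonic. So the part of degree $l$ of the network lies in a fixed space of dimension at most $m$. The corresponding part of the target is isotropic over $x$, and the risk is at least $E_l(1-m/D_l)$. Take $\epsilon_l=\frac18\lim E_l$.
\end{proof}

\end{document}
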